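# Best Even-if Explanations: Enumeration Barriers, Tractable Networks and Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Preference rules let a user single out the best among the many counterfactual or semifactual explanations of a decision. Alfano et al. showed that, for perceptrons and free binary decision diagrams (FBDDs), best explanations can be verified in polynomial time under one linear preference, and they placed the general problem in coNP. We ask how far tractability extends if one restricts the model instead of the preferences.

We first show that *every* perceptron or FBDD with sufficiently many explanations can encode Clique. The general problem is therefore coNP-complete. Moreover, under a non-uniform, almost-everywhere version of FPT ≠ W[1], a family of such models is tractable exactly when its number of explanations is polynomially bounded.

We then show that this characterization fails for neural networks. An unconditional probabilistic construction gives networks of size $s$ with $2^{\Omega((\log s/\log\log s)^2)}$ explanations, for which best explanations under arbitrary rules can be verified and computed in polynomial time. Under the analogous version of the Satisfiability Hypothesis, no kind of model can improve the exponent 2.

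## 1. Introduction

Suppose that Bob holds a scholarship and wonders how many of his commitments he could give up without losing it. A *semifactual* explanation answers him by changing as many features as possible while preserving the decision. A *counterfactual* explanation changes as few as possible while reversing it. There are usually several answers of either kind, and Bob will not like them equally.

**Example 1.** Let $f_1,\dots,f_4$ stand for teaching, laboratory work, tutoring and committee service. The scholarship requires two of them, so the model is $\mathcal M(\mathbf z)=step(z_1+z_2+z_3+z_4-2)$. Bob currently does all four. His semifactuals are the six vectors with exactly two ones. □

Alfano et al. [1] choose among explanations by means of preference rules in the style of answer set optimization [3].

**Example 2.** Bob likes teaching, which he expresses by the rule $f_1\succ\neg f_1$. If he stays in the laboratory he would rather not teach, so he adds $\neg f_1\succ f_1\leftarrow f_2$. His *best* semifactuals are $[1,0,1,0]$ and $[1,0,0,1]$. □

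For perceptrons and FBDDs, [1] gives polynomial-time algorithms when there is one rule and it has no condition. For general rules it proves membership in coNP, and it proves hardness only for multilayer perceptrons (MLPs).

The designer of a system controls the model but not the wishes of its users. It is thus natural to ask which models remain tractable under *all* preferences. Decision trees do, for a trivial reason: they have so few explanations that one can list and compare them. One might hope for less trivial cases, obtained by restricting the weights of a perceptron or the shape of a diagram. Under a hardness assumption for Clique, we show that there are none. Among neural networks, however, such cases exist.

**Contributions.** Let $s$ be the size of a model together with the instance to be explained, and let $N$ be the number of explanations. All results hold for both counterfactuals and semifactuals. The hypotheses nuW and nuSH are non-uniform, almost-everywhere versions of FPT ≠ W[1] and of the Satisfiability Hypothesis, stated in Section 2.

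- We encode $k$-Clique on $Q$ vertices into preferences over *any given* perceptron or FBDD with $N\ge(s^{c}Q)^{k+1}$, where $c$ is an absolute constant (Theorem 1). In particular, the four coNP upper bounds in Table 1 of [1] are tight.
- Under nuW, a family of perceptrons or FBDDs is tractable if and only if $N\le s^{O(1)}$ (Theorem 2). For effectively constructible families, the lower bound is *equivalent* to the ordinary assumption FPT ≠ W[1] (Theorem 3).
- Under nuSH, every tractable family, of any kind of model, has $N\le 2^{(\log s)^{2+o(1)}}$ (Theorem 4).
- Unconditionally, there is a tractable family of MLPs with $N\ge2^{(\log s)^{2-o(1)}}$ (Theorem 5). This is our main construction.

| | cb-MCR and cb-MCA | Largest $N$ in a tractable family |
|---|---|---|
| FBDDs | coNP-complete | $s^{O(1)}$ (upper bound under nuW) |
| Perceptrons | coNP-complete | $s^{O(1)}$ (upper bound under nuW) |
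| MLPs | coNP-complete [1] | $2^{(\log s)^{2\pm o(1)}}$ (upper bound under nuSH) |

*Table 1. Complexity of verifying best explanations under arbitrary preference rules.*

## 2. Preliminaries

We recall the framework of [1, 2] and fix our assumptions. Logarithms are in base 2.

**Classification Models.** A model is a function $\mathcal M:\{0,1\}^n\to\{0,1\}$ of features $f_1,\dots,f_n$. A *perceptron* computes $step(\mathbf z\cdot\mathbf w+b)$ with rational coefficients. An *FBDD* is a binary decision diagram in which no path tests a feature twice. An *MLP* has rational weights, ReLU hidden units and a step output. Every Boolean circuit can be converted in polynomial time into an equivalent MLP [2].

**Explanations.** The *counterfactuals* of an instance $\mathbf x$ are the instances of the opposite class at minimum Hamming distance from $\mathbf x$. Its *semifactuals* are the instances of the same class at maximum distance. Throughout, we fix either kind and speak of *explanations*.

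For a pair $(\mathcal M,\mathbf x)$, we write $E$ for its set of explanations, $N=|E|$, and $s\ge\max(n,2)$ for its bit length. In both cases, $E$ consists of the instances of some class $\gamma$ that are nearest to some *anchor* $\mathbf a$. For counterfactuals the anchor is $\mathbf x$. For semifactuals it is the complement $\bar{\mathbf x}$, because $d(\mathbf x,\mathbf z)=n-d(\bar{\mathbf x},\mathbf z)$.

**Preferences.** A *rule* $\kappa$ has the form
$$\varphi_1\succ\dots\succ\varphi_k\leftarrow\varphi_{k+1}\wedge\dots\wedge\varphi_m,$$
where $m\ge k\ge2$ and the $\varphi_i$ are literals. The *degree* $\delta(\mathbf z,\kappa)$ is 1 if $\mathbf z$ falsifies the body. Otherwise it is the least $j\le k$ such that $\mathbf z$ satisfies $\varphi_j$, or $+\infty$ if there is no such $j$.

We write $\mathbf z\sqsupset\mathbf y$ if $\delta(\mathbf z,\kappa)\le\delta(\mathbf y,\kappa)$ for all given rules, with at least one strict inequality. An explanation $\mathbf y$ is *best* if there is no $\mathbf z\in E$ with $\mathbf z\sqsupset\mathbf y$.

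**Problem 1** (cb-MCR, resp. cb-MCA [1]). Given $(\mathcal M,\mathbf x)$, a set of rules and an instance $\mathbf y$ of class $\gamma$, decide whether $\mathbf y$ is a best counterfactual, resp. semifactual.

**Definition 1.** A *family* is any set of pairs $(\mathcal M,\mathbf x)$. It is *tractable* if some polynomial-time algorithm solves Problem 1 for all its pairs and all sets of rules.

**Complexity Classes and Hypotheses.** The statement FPT = W[1] means that $k$-Clique on $Q$ vertices can be decided in time $f(k)Q^{O(1)}$ for a computable $f$ [4]. An arbitrary family may be uncomputable and may have members of very few sizes. Our lower bounds for all families therefore use hypotheses about circuits at all large input lengths.

- **nuW.** For every $c$ there is a $k$ such that, for all large $Q$, no circuit of size $Q^c$ decides $k$-Clique on $Q$ vertices.
- **nuSH.** For every $\varepsilon>0$ and all large $\nu$, no circuit of size $2^{\nu^{1-\varepsilon}}$ decides 3-SAT on $\nu$ variables.

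The second is a circuit version of the Satisfiability Hypothesis [5, 6]. We do not use the Exponential Time Hypothesis, refutations of which were announced in 2026 (see [6, 7]).

## 3. Preferences over Perceptrons and FBDDs

We begin by translating preferences into a combinatorial problem. A *term* is a consistent set of literals, read as a conjunction, and its *width* is its cardinality. An instance *avoids* a set of terms if it satisfies none of them.

**Problem 2** (Avoid). Given $(\mathcal M,\mathbf x)$ and a set $F$ of terms, decide whether some $\mathbf z\in E$ avoids $F$.

**Lemma 1.**

*(a) A best explanation can be verified, and computed if $E\neq\emptyset$, in polynomial time with calls to Avoid on the same pair.*

*(b) Let $\mathbf y\in E$ falsify a literal $\ell$, let $F$ be a set of terms, and take the rules*
$$\ell\succ\neg\ell\qquad\text{and}\qquad\neg\ell\succ\ell\leftarrow T\quad(T\in F).$$
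*Then $\mathbf y$ is not best if and only if some $\mathbf z\in E$ satisfies $\ell$ and avoids $F$. In that case every best explanation satisfies $\ell$ and avoids $F$.*

*Proof.* (a) For $1\le j\le k$, we have $\delta(\mathbf z,\kappa)>j$ exactly when $\mathbf z$ satisfies the body of $\kappa$ and $\neg\varphi_1,\dots,\neg\varphi_j$. Hence one call decides whether some explanation meets given upper bounds on the degrees. Prescribed feature values can be added as terms of width one.

To verify $\mathbf y$, first test whether $\mathbf y\in E$. Then ask, for each rule, for an explanation that improves the degree of that rule and worsens no other. To compute a best explanation, minimize the degrees one rule after another, and then fix the features one at a time.

(b) The degree of $\mathbf y$ is 2 for the first rule and 1 for all others. So $\mathbf z\sqsupset\mathbf y$ holds exactly when all degrees of $\mathbf z$ are 1, that is, when $\mathbf z$ satisfies $\ell$ and avoids $F$. Such a $\mathbf z$ dominates every explanation that has some degree above 1. □

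### Representing explanations

**Definition 2.** A *path system* for $E$ is a directed acyclic multigraph with a source and a sink, whose edges are labeled by terms, such that:

- every node lies on a source–sink path;
- on each source–sink path, every feature occurs in exactly one label;
- distinct source–sink paths spell distinct members of $E$.

**Lemma 2.** *For a perceptron or FBDD with $N\ge1$, one can compute in polynomial time a path system with at least $N/s^2$ source–sink paths. Moreover, $E$ can be listed in time $Ns^{O(1)}$.*

*Proof.* (FBDD). The case of a diagram consisting of one leaf is trivial. Otherwise, keep only the nodes and edges on paths from the root to leaves of class $\gamma$, and merge those leaves into a sink. For an internal node $u$, let $V(u)$ be the set of features tested before $u$ on some path from the root. For the sink, let $V$ contain all features.

Consider an edge $(u,v)$ that tests $f_i$. Freeness gives $f_i\notin V(u)$, and clearly $V(u)\cup\{f_i\}\subseteq V(v)$. Label the edge with its literal on $f_i$, together with the values of $\mathbf a$ on $V(v)\setminus(V(u)\cup\{f_i\})$. Each source–sink path now spells a complete instance, and this instance follows that path in $\mathcal M$.

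Every $\mathbf z\in E$ is spelled by its own path, since by minimality it agrees with $\mathbf a$ on the features that the path does not test. Let the cost of an edge be the number of its literals that are false in $\mathbf a$. Keep only the nodes and edges on cheapest source–sink paths. The remaining paths spell exactly $E$, which proves both claims.

(Perceptron). Identify an instance with the set $A$ of positions where it differs from $\mathbf a$. After clearing denominators, it has class $\gamma$ if and only if $u(A):=\sum_{i\in A}u_i\le B$, for suitable integers $u_i$ and $B$. Let $h$ be the least size of such a set, which is found by sorting. Then
$$E=\{A:|A|=h,\ u(A)\le B\}.$$
A partial choice extends to a member of $E$ if and only if its completion by the lightest undecided positions belongs to $E$. So backtracking lists $E$ in time $Ns^{O(1)}$.

For the path system we adapt the rounding idea of Dyer [8]. The case $h=0$ is trivial. Otherwise let $A_0$ consist of $h$ lightest positions, and let $\tau$ be the largest weight in $A_0$. Call a set $X$ *balanced* if $|X\cap A_0|=|X\setminus A_0|$. The sets of size $h$ are the sets $A_0\triangle X$ with $X$ balanced, and they satisfy
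$$u(A_0\triangle X)=u(A_0)+\sum_{i\in X}|u_i-\tau|.$$
Put $c_i=n^2|u_i-\tau|/(B+\frac12-u(A_0))\ge0$. Then $E$ corresponds to the balanced sets with $\sum_{i\in X}c_i\le n^2$. Let $E'\subseteq E$ correspond to those with $\sum_{i\in X}\lceil c_i\rceil\le n^2$.

Take a nonempty $X$ corresponding to a member of $E$. Delete an element of largest cost and one element from the other side of $A_0$. The remaining set is balanced and has cost at most $(1-1/n)n^2$, so its rounded cost is at most $n^2$. It follows that $N\le(1+n^2/4)|E'|\le s^2|E'|$.

Finally, $E'$ is spelled by the layered graph that reads the features in order and records the imbalance and the rounded cost of $X$. This graph has $O(n^4)$ edges. □

### Computational complexity

In the next reduction the model is given to us, and only the preferences are ours to choose.

**Theorem 1.** *There are a constant $c$ and a polynomial-time algorithm with the following behavior. The input is a perceptron or FBDD pair, an integer $k\ge2$ and a graph $G$ on $Q\ge2$ vertices, such that*
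$$N\ge(s^cQ)^{k+1}.$$
*The output is a set of rules and an explanation $\mathbf y$ that is best if and only if $G$ has no $k$-clique. Whether $G$ has a $k$-clique can also be read off any best explanation.*

*Proof.* Take the path system of Lemma 2, and let $m\le s^{O(1)}$ be its number of edges. Write $P(v)$ for the number of paths from $v$ to the sink. For a suitable integer $c$, the source $v_0$ has $P(v_0)\ge(mQ)^{k+1}$.

Suppose that $P(v)\ge Q$. Call a node *far* if at least $Q$ paths lead to it from $v$. The sink is far and $v$ is not. Cut every path from $v$ to the sink at its first far node. Each resulting prefix is a path to a node that is not far, followed by one edge, so there are at most $mQ$ prefixes. Hence some far node $v'$ has $P(v')\ge P(v)/(mQ)$.

Repeating this step gives nodes $v_1,\dots,v_{k+1}$ with at least $Q$ paths from $v_i$ to $v_{i+1}$ for $0\le i\le k$. Choose $Q$ of these paths for each $i$, and let $T_{i,1},\dots,T_{i,Q}$ be the terms they spell. All this takes polynomial time by path counting.

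Paths between the same two nodes can be exchanged within a source–sink path. Therefore, for each $i$, the terms $T_{i,a}$ are distinct assignments to one block of features. The blocks are disjoint, and every choice of one term per block extends to a member of $E$.

Pick a literal $\ell\in T_{0,1}$ with $\neg\ell\in T_{0,2}$, and let $\mathbf y\in E$ extend $T_{0,2}$. Let the vertices of $G$ be $1,\dots,Q$, and let $F$ contain two kinds of terms.

1. For $1\le i\le k$, order the features of block $i$. Include every minimal assignment to an initial segment of the block that is contained in no $T_{i,a}$. There are at most $Qn$ such terms per block. An instance avoids them exactly when it satisfies some $T_{i,a}$.
2. For $1\le i<j\le k$, include $T_{i,a}\cup T_{j,a'}$ whenever $a$ and $a'$ are equal or non-adjacent.

Some member of $E$ satisfies $\ell$ and avoids $F$ if and only if $G$ has a $k$-clique. Now apply Lemma 1(b). □

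**Corollary 1.** *cb-MCR and cb-MCA are coNP-complete for perceptrons and for FBDDs.*

*Proof.* Membership is shown in [1]. The model $step(z_1+\dots+z_{2m}-m)$ is a perceptron and also has an FBDD with $O(m^2)$ edges. The counterfactuals of $\mathbf 0$ and the semifactuals of $\mathbf 1$ are the $\binom{2m}{m}\ge2^m$ vectors with $m$ ones. With $m=Q^2$, Theorem 1 applies for all large $Q$ and all $2\le k\le Q$. □

**Theorem 2.** *Let $\mathcal C$ be any family of perceptron or FBDD pairs.*

*(i) If $N\le s^{O(1)}$ on $\mathcal C$, then $\mathcal C$ is tractable.*

*(ii) Otherwise, assuming nuW, best explanations on $\mathcal C$ can be neither verified nor computed in polynomial time.*

*Proof.* For (i), list $E$ by Lemma 2. In case (ii), for every $k$ there are members of arbitrarily large size with $N\ge s^{(c+1)(k+1)}$. Apply Theorem 1 with $Q=s$, and hardwire the member into a circuit. A polynomial-time algorithm for either task would give circuits of size $Q^{c'}$ for $k$-Clique, for infinitely many $Q$, with $c'$ independent of $k$. This contradicts nuW. □

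An assumption of this type is needed. Call a family *effectively superpolynomial* if, given $k$ and $Q$, one can produce a member with $N\ge(sQ)^k$ in time $f(k)Q^{O(1)}$, for a computable $f$.

We use the following device here and in Section 4. For a nonempty set $S\subseteq\{0,1\}^n$, let $\mathcal M_S$ be the function on $2n$ features that accepts exactly $\mathbf 0$ and the vectors
$$\mathbf z^+=(z_1,1-z_1,\dots,z_n,1-z_n),\qquad\mathbf z\in S.$$
Each $\mathbf z^+$ has $n$ ones. These vectors are therefore both the semifactuals of $\mathbf 0$ and the counterfactuals of $\mathbf 1$. After renaming literals, Avoid for either pair asks whether some member of $S$ avoids a given set of terms.

**Theorem 3.** *Some effectively superpolynomial family of perceptron or FBDD pairs is tractable if and only if FPT = W[1].*

*Proof.* Suppose that such a family is tractable. Given $k$ and a graph on $Q$ vertices, produce a member with $N\ge(sQ)^{c(k+1)}$ and apply Theorem 1. This decides $k$-Clique in time $f'(k)Q^{O(1)}$ for a computable $f'$.

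Conversely, assume FPT = W[1]. For $h\ge1$ and $R\ge2$, let $S$ consist of all concatenations of $h$ words $1^{a_i}0^{R^h-a_i}$ with $0\le a_i<R^h$. Then $\mathcal M_S$ has an ordered decision diagram of constant width. We have $N=R^{h^2}$, and $s\le R^{3h}$ once $h$ is large.

A term confines each $a_i$ to an interval. View the values of $a_i$ as the leaves of the $R$-ary tree of depth $h$. Every interval is a union of the leaf sets of at most $2hR$ nodes. So every term is a union of at most $(2hR)^h\le(2h)^hs$ products of such sets. Collect the corresponding $h$-tuples of nodes, over all terms of $F$, in a relation $\mathcal B$.

Some member of $S$ avoids $F$ if and only if there are $h$ root-to-leaf paths whose Cartesian product misses $\mathcal B$. This is an existential first-order sentence that depends only on $h$. Model checking for such sentences, parameterized by the sentence, is in W[1] [4]. Thus Avoid takes time $g(h)$ times a polynomial, for a computable $g\ge2$.

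By Lemma 1(a), the pairs with $R\ge g(h)$ form a tractable family. Given $k$ and $Q$, take $h\ge4k$ large enough and $R=\max(g(h),\lceil Q^{1/h}\rceil)$. Then $Q\le R^h\le(2g(h))^hQ$ and $N\ge(R^{4h})^k\ge(sQ)^k$. So the family is effectively superpolynomial. □

## 4. Preferences over Neural Networks

Theorem 1 rests on a product structure that general models need not have. A weaker bound holds for all models, by an argument of Scheder and Zumstein [9].

**Theorem 4.** *Assuming nuSH, every tractable family satisfies $\log N\le(\log s)^{2+o(1)}$, however its models are represented.*

*Proof.* Let $N\ge2$. Choose a literal $\ell$ that is false in some $\mathbf y\in E$ and true on a subset $E'\subseteq E$ of size at least $N/2$. Take a largest set of features on which $E'$ realizes all assignments, and let $\nu$ be its size. The Sauer–Shelah lemma [10] gives
$$|E'|\le\sum_{i\le\nu}\binom ni\le(n+1)^\nu.$$
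Given a 3-CNF formula on these $\nu$ features, apply Lemma 1(b) to the negations of its clauses. Hardwiring the pair, $\mathbf y$, $\ell$ and the features gives a circuit of size $s^{O(1)}$ for 3-SAT on $\nu$ variables. By nuSH, $\nu\le(\log s)^{1+o(1)}$. The claim follows because $n\le s$. □

Neural networks essentially attain this bound.

**Theorem 5.** *There is a family of MLP pairs of unbounded size with*
$$\log N=\Omega\big((\log s/\log\log s)^2\big)$$
*on which best explanations, under arbitrary preference rules, can be verified and computed in deterministic polynomial time.*

The rest of this section proves the theorem. The explanations will be the leaves of a tree in which each edge fixes most of the remaining variables. We show that every set of terms, even one chosen with full knowledge of the tree, can be handled by exploring only polynomially many nodes.

### Two tools

A *restriction* $\rho\in\{0,1,*\}^n$ *satisfies* a term if it makes all its literals true. It is *compatible* with the term if it makes none false. In the distribution $\mathcal R_p$, each coordinate is independently $*$ with probability $p$, and a uniform bit otherwise.

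For a set $F$ of terms, listed lexicographically, the *canonical tree* $\mathcal T(F,\rho)$ is the following decision tree. Starting from $\rho$, take the first term compatible with the current partial assignment, and output 0 if there is none. Otherwise query the unset variables of that term. Output 1 if the term is now satisfied, and repeat if it is not. This tree computes the disjunction of $F$ under $\rho$.

**Switching lemma** (Håstad; in this form, [11, Lemma 1]). *If all terms of $F$ have width at most $w$, $p<1/9$ and $\rho\sim\mathcal R_p$, then $\mathcal T(F,\rho)$ has height at least $D$ with probability at most $(9pw)^D$.*

**Janson's inequality** [12]. *Let $\Gamma$ be a random subset of a finite set, with elements included independently. Let $T_1,\dots,T_g$ be nonempty subsets, possibly repeated. Put*
$$\mu=\sum_i\Pr[T_i\subseteq\Gamma],\qquad\Delta=\sum_{(i,i'):\,T_i\cap T_{i'}\ne\emptyset}\Pr[T_i\cup T_{i'}\subseteq\Gamma],$$
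*where the second sum is over ordered pairs and includes $i=i'$. Then $\Gamma$ contains no $T_i$ with probability at most $\exp(-\mu^2/(2\Delta))$.*

### Construction

Let $t$ be a sufficiently large integer, and put
$$n=2^t,\quad\lambda=\lceil\log t\rceil,\quad p=2^{-\lambda},\quad D=\Big\lfloor\frac t{2\lambda}\Big\rfloor,\quad b=4^D,\quad w=3D,\quad r=3n^6.$$
We will use that
$$D=o(t),\qquad pw=o(1),\qquad p^D\ge n^{-1/2},\qquad t^D\le n^{1/2}.$$

Take the complete $b$-ary tree of depth $D$. It has $2^{2D^2}$ leaves and $2^{o(t^2)}$ nodes. Give every non-root node $v$ a label $\rho_v\sim\mathcal R_p$, in such a way that any $r$ labels are independent.

To do so, note that a sample of $\mathcal R_p$ is determined by $n(\lambda+1)$ uniform bits. Choose a random polynomial of degree less than $r$ over the field with $2^{n(\lambda+1)}$ elements, and evaluate it at the names of the nodes. The *seed*, consisting of the coefficients and a description of the field, has $n^{O(1)}$ bits. It determines any label in polynomial time.

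Let $\sigma_v$ give each variable the first value other than $*$ that it receives on the path from the root to $v$, and $*$ if there is none. For a leaf $v$, obtain $\mathbf z_v$ from $\sigma_v$ by replacing the stars with zeros. Define
$$S=\{\mathbf z_v:v\text{ is a leaf}\}.$$

For a set $F$ of terms, form $F|\rho$ as follows. Discard the terms that are incompatible with $\rho$. From each remaining term delete the literals that $\rho$ makes true, leaving its *residue*. Then $F|\rho$ is the set of inclusion-minimal residues. This operation increases neither the number of terms nor their maximum width.

Put $F_{\rm root}=F$, and $F_v=F_u|\rho_v$ for each child $v$ of a node $u$. Call $v$ *open* if $\mathcal T(F_u,\rho_v)$ has height at least $D$. The root counts as open. A node is *reached* if it and all its ancestors are open. The same process can be started from any node, with any set of terms.

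Call a term *wide* if its width exceeds $w$. Call a set of terms *small* if it has at most $n^5$ members and none is wide.

**Lemma 3.** *With probability $1-o(1)$, the labels have all of the following properties.*

**(P1)** *For any two siblings $v,v'$, the restrictions $\sigma_v$ and $\sigma_{v'}$ give opposite bits to some variable.*

**(P2)** *For every inner node and every term of width at most $D$, the label of some child satisfies the term.*

**(P3)** *Let $T_1,\dots,T_g$ be any sequence of $g\ge1$ terms of width at most $w$. Let $\mathcal A$ be the event "$\rho$ satisfies no $T_i$", or the event "$\rho$ is compatible with $T_i$ for at least $h$ indices $i$", where $1\le h\le g$. If $\Pr_{\mathcal R_p}[\mathcal A]\le1/(2b)$, then every inner node has fewer than $t^2g$ children whose label lies in $\mathcal A$.*

**(P4)** *The process started from any node with any small set of terms reaches at most $r$ nodes.*

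*Proof.* (P1). Fix two siblings. Each variable is, independently, unset at their parent and set oppositely by their labels with probability at least $p^D(1-p)^2/2\ge n^{-1/2}/4$. So the pair fails with probability at most $e^{-\sqrt n/4}$. There are $2^{o(t^2)}$ pairs.

(P2). A label satisfies the term with probability at least $3^{-D}$. A given node and term thus fail with probability at most $\exp(-(4/3)^D)\le2^{-t^2}$. There are $2^{o(t^2)}$ choices of node and term.

(P3). A given node and event fail with probability at most
$$\binom b{t^2g}(2b)^{-t^2g}\le2^{-t^2g}.$$
There are at most $(2n+1)^w=2^{o(t^2)}$ terms of width at most $w$. For each $g$ there are therefore $2^{o(t^2)g}$ choices of node and event. The sum over all $g\ge1$ is $o(1)$.

(P4). If more than $r$ nodes are reached, then some subtree rooted at the starting node has exactly $r$ other nodes, all open. Listing the children of its nodes in breadth-first order shows that there are at most $\binom{b(r+1)}r\le(2eb)^r$ candidate subtrees.

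Fix one candidate and expose its $r$ independent labels from the top down. When a label is exposed, the terms at the parent are already determined and have width at most $w$. By the switching lemma, the node is open with conditional probability at most $(9pw)^D\le1/(4eb)$.

Hence a given starting node and small set fail with probability at most $2^{-r}$. There are $2^{o(t^2)}$ nodes and at most $(3^n+1)^{n^5}\le2^{2n^6}$ small sets. Since $r=3n^6$, the union bound is $o(1)$. □

Fix a seed with these four properties. A term of width $w$ is compatible with $\rho\sim\mathcal R_p$ with probability $((1+p)/2)^w\le2\cdot8^{-D}\le1/(2b)$. Applying (P3) with $g=1$ to $w$ literals of a wide term gives a fifth property.

**(P5)** *At every inner node, each wide term is compatible with the labels of fewer than $t^2$ children.*

### Large sets of terms

Property (P4) handles sets of terms that are short compared with the seed. A user may supply far more rules than that, and a union bound over all inputs is then unavailable. The next two lemmas handle such inputs by applying (P3) to small samples.

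Call a nonempty set $G$ of terms *spread* if:

- all its members have the same width $j$, where $1\le j\le w$;
- some instance satisfies all its members;
- every set $A$ of literals is contained in at most a fraction $t^{-3|A|}$ of its members.

**Lemma 4.** *Let $G$ be spread and let $u$ be an inner node. For a child $v$ of $u$, let $\alpha(v)$ be the fraction of $G$ that is compatible with $\rho_v$. Let $Z$ be the set of children whose label satisfies no member of $G$. Then $\sum_{v\in Z}\alpha(v)\le t^4$.*

*Proof.* Put $q=2^{-j}$, and let $\rho\sim\mathcal R_p$. No variable occurs in $G$ with both signs, so distinct literals occurring in $G$ behave independently under $\rho$.

*Step 1: $|Z|\le8t^3/q$.* Draw $g=8t/q$ members of $G$ uniformly and independently. For any fixed sample, $\rho$ satisfies each sampled term with probability $q_0=((1-p)/2)^j\ge q/2$. So $\mu=gq_0\ge4t$.

Two terms $T,T'$ are both satisfied with probability at most $q_0^2\,3^{|T\cap T'|}$. For fixed $T$ and uniform $T'\in G$, spreadness gives
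$$\mathbb E\big[3^{|T\cap T'|}\,\mathbf 1_{T\cap T'\ne\emptyset}\big]\le\sum_{\emptyset\ne A\subseteq T}(3/t^3)^{|A|}=(1+3/t^3)^j-1\le\frac1{4t}.$$
Some sample therefore has $\Delta\le\mu+\mu^2/(4t)\le\mu^2/(2t)$. By Janson's inequality, $\rho$ satisfies no term of this sample with probability at most $e^{-t}\le1/(2b)$. The labels of all children in $Z$ lie in this event. So (P3) gives $|Z|\le t^2g=8t^3/q$.

*Step 2: if $100q\le\eta\le1$, then at most $6t^3/\eta$ children have $\alpha(v)\ge\eta$.* First draw $t$ members of $G$, one after another. Condition on the earlier terms, whose union $U$ has at most $tw$ literals, and on the values of $\rho$ on the variables of $U$. The next term $T$ is compatible with $\rho$ with probability at most
$$\mathbb E\Big[\Big(\frac{1+p}2\Big)^{j-|T\cap U|}\Big]\le2q\,\mathbb E\big[2^{|T\cap U|}\big]=2q\sum_{A\subseteq U}\Pr[A\subseteq T]\le2q(1+t^{-3})^{tw}\le4q.$$
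So all $t$ terms are compatible with $\rho$ with probability at most $(4q)^t$.

Now draw a sample of $g=\lceil2t/\eta\rceil\le3t/\eta$ members. Let $\mathcal A$ be the event that $\rho$ is compatible with at least $t$ of them, counted with multiplicity. Averaged over samples, the probability of $\mathcal A$ is at most
$$\binom gt(4q)^t\le(12eq/\eta)^t\le2^{-t}.$$
Since $b=2^{o(t)}$, Markov's inequality shows that a fraction $1-o(1)$ of the samples have $\Pr_\rho[\mathcal A]\le1/(2b)$.

For a child with $\alpha(v)\ge\eta$, the number of sampled terms compatible with $\rho_v$ is binomial with mean at least $2t$. By Chebyshev's inequality, $\rho_v\notin\mathcal A$ with probability at most $2/t$. By Markov's inequality again, for a fraction $1-o(1)$ of the samples, at least half of these children have their label in $\mathcal A$.

Fix a sample with both properties. By (P3), there are at most $2t^2g\le6t^3/\eta$ such children.

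*Step 3: summation.* By Step 2, the $i$-th largest value of $\alpha$ on $Z$ is at most $\max(100q,\,6t^3/i)$. Using Step 1 and $\ln b=o(t)$, we obtain
$$\sum_{v\in Z}\alpha(v)\le100q|Z|+\sum_{i\le b}\frac{6t^3}i\le800t^3+6t^3(1+\ln b)\le t^4.\qquad\square$$

**Lemma 5.** *For every inner node $u$ and every set $F$ of terms,*
$$\sum_{v\text{ child of }u}\big|\,F|\rho_v\,\big|\le(t^4+1)|F|+n^5.$$

*Proof.* For each child $v$ and each member of $F|\rho_v$, choose one term of $F$ with that residue, and say that $v$ *uses* this term. The left-hand side counts the uses. Call a term *busy* if more than $t^4+1$ children use it. By (P5), no wide term is busy.

We claim that there are at most $B=(w+1)2^wb\,t^{3w}$ busy terms. This proves the lemma, because busy terms then account for at most $bB\le(w+1)2^{7D}n^{9/2}\le n^5$ uses.

Suppose that there are more than $B$. A random instance satisfies each busy term with probability at least $2^{-w}$. Hence there is a set $H$ of more than $b\,t^{3w}$ busy terms that have the same width and are all satisfied by one instance.

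Choose an inclusion-maximal set $C$ of literals that is contained in at least $t^{-3|C|}|H|$ members of $H$. Such a set exists, since the empty set meets the condition, and it has $|C|\le w$. Let
$$G=\{T\setminus C:C\subseteq T\in H\}.$$
Then $|G|>b$. The members of $G$ are distinct and have equal width, so they are nonempty. By maximality, a nonempty set $A$ disjoint from $C$ lies in fewer than $t^{-3|C|-3|A|}|H|\le t^{-3|A|}|G|$ members of $G$. Thus $G$ is spread.

We count the uses of the terms $C\cup P$ with $P\in G$. By Lemma 4, the children in $Z$ contribute at most $t^4|G|$ uses.

Any other child $v$ has a label that satisfies some $P\in G$. If $\rho_v$ is incompatible with $C$, then $v$ uses none of these terms. Otherwise, the residue of $C\cup P$ equals the residue of $C$, and so it is contained in the residue of every compatible term $C\cup P'$. It is therefore the only one of these residues that can be minimal, and $v$ uses at most one of these terms.

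The total is at most $t^4|G|+b<(t^4+1)|G|$. This is impossible, since all $|G|$ terms are busy. □

### The algorithm

> **Algorithm 1.** Deciding whether some member of $S$ avoids $F$.
>
> **Input:** the seed and a set $F$ of terms. **Output:** yes or no.
>
> 1. Put the root on a stack.
> 2. While the stack is not empty, remove a node $u$, and for each child $v$ of $u$:
>    - if $v$ is a leaf, return *yes* if $\mathbf z_v$ avoids $F$;
>    - otherwise, if $v$ is open, compute $F_v$ and put $v$ on the stack;
>    - otherwise, return *yes* if $\mathcal T(F_u,\rho_v)$ has a leaf labeled 0.
> 3. Return *no*.

**Lemma 6.** *Algorithm 1 is correct and runs in time $(n+|F|)^{O(1)}$.*

*Proof.* (Correctness). By induction on the depth, $F_v$ mentions only variables that are unset in $\sigma_v$. Likewise, an instance extending $\sigma_v$ avoids $F$ if and only if it avoids $F_v$.

Consider an inner node $v$ that is not open, with parent $u$. If every leaf of $\mathcal T(F_u,\rho_v)$ is labeled 1, then no member of $S$ below $v$ avoids $F$, and the algorithm rightly discards $v$.

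Otherwise, a branch ending in 0 gives a term $\pi$ of width less than $D$, on variables unset in $\sigma_v$. By (P2), the label of some child of $v$ satisfies $\pi$. Every member of $S$ below that child extends both $\sigma_v$ and $\pi$, and so it avoids $F$.

(Running time). To test whether a child is open, it suffices to expand its canonical tree to depth $D$. Processing one node from the stack therefore takes time $b\,2^D(n+|F|)^{O(1)}$, which is polynomial. Only reached nodes enter the stack, so it remains to count them.

We first count the nodes $v$ for which $F_v$ is not small. By (P5), the sets $F_v$ at depth $i$ contain at most $t^{2i}|F|$ wide terms in total.

Next, let $L_i$ be the sum of $|F_v|$ over the nodes at depth $i$ with $|F_v|>n^5$. The parent of such a node also has more than $n^5$ terms. Lemma 5 therefore gives $L_{i+1}\le(t^4+2)L_i$, and hence
$$L_i\le t^{5D}|F|\le n^{5/2}|F|.$$
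Altogether, at most $K=2(D+1)n^{5/2}|F|$ nodes have a set that is not small.

Every other node lies at or below a topmost node whose set is small. Each such topmost node is the root or a child of one of the nodes just counted, so there are at most $1+bK$ of them. By (P4), the subtree of each contains at most $r$ reached nodes. The number of reached nodes is thus at most
$$K+r(1+bK)\le n^{O(1)}(|F|+1).\qquad\square$$

*Proof of Theorem 5.* By (P1), distinct leaves give distinct vectors, so $|S|=2^{2D^2}$.

Membership of a vector $\mathbf z$ in $S$ can be decided from the seed in polynomial time. Starting at the root, repeatedly move to the child $v$ for which $\mathbf z$ extends $\sigma_v$, and reject if there is none. By (P1), there is at most one such child. At a leaf $v$, compare $\mathbf z$ with $\mathbf z_v$.

It follows that $\mathcal M_S$ has a circuit, and hence an MLP, of size $n^{O(1)}$. Store the seed as the bias of an additional hidden unit whose outgoing weights are zero, so that an algorithm can read it from the model. Pair this MLP with $\mathbf 0$ for semifactuals, or with $\mathbf 1$ for counterfactuals, and take one such pair for each large $t$.

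Then $\log s=\Theta(t)$ and $\log N=2D^2=\Theta((t/\log t)^2)$. Lemma 6 solves Avoid on this family in polynomial time, and Lemma 1(a) completes the proof. □

## 5. Final Discussion

**Related work.** Barceló et al. [2] proposed comparing model classes by the complexity of their explanation queries. Alfano et al. [1] extended this approach to semifactuals and preferences. Artelt et al. [13] survey subsequent results, including those of Amir et al. [14], who show that plausibility constraints can make counterfactuals hard for simple models. Such results concern the worst model of a class, whereas Theorem 1 applies to every perceptron or FBDD with enough explanations. Classifying all subfamilies in this way follows the spirit of Grohe's theorem on homomorphism problems [15].

The closest earlier work is that of Scheder and Zumstein [9] on satisfiability within a fixed set of assignments of exponential size. They prove NP-completeness when the set is context-free. Using VC-dimension, they also show that a polynomial-time algorithm for any exponential set would give NP polynomial-size circuits. Theorem 4 is their argument at a smaller scale. Theorem 2 lowers the threshold to every superpolynomial size for the sets arising from perceptrons and FBDDs. Theorem 5 shows that, for CNF formulas over general succinctly described sets, the logarithmic loss in the VC-dimension argument is essentially unavoidable. We know of no earlier result of either kind.

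Several of our techniques are borrowed:

- Cutting a read-once diagram into products is standard [16], and the rounding in Lemma 2 adapts [8].
- The family in Theorem 3 is a form of the box coverage problem, whose W[1]-hardness was shown by Chan [17].
- Iterated pseudorandom restrictions go back to Ajtai and Wigderson [18], and switching lemmas are used in satisfiability algorithms in [19].
- Passing to a spread subfamily and applying Janson's inequality comes from work on robust sunflowers [20, 21].
- Lovett, Wu and Zhang [22] bound the expected number of terms that remain useful after a random restriction. Lemma 5 addresses the opposite order of choices: the restrictions are fixed first, and the terms are chosen afterwards.

**Limitations.** Theorems 2(ii) and 4 rely on non-uniform, almost-everywhere hypotheses. Our reductions use rules with conditions, so they do not classify families under unconditional rules alone. For MLPs, we determine how many explanations a tractable family can have, but we do not characterize the tractable families. The networks of Theorem 5 are sampled at random rather than trained, the algorithm reads their seed, and its polynomial has a high degree. An explicit construction, and the removal of the $\log\log s$ factors, remain open.

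**Conclusions.** Under nuW, no restriction on perceptrons or FBDDs extends the polynomial-time results of [1] to arbitrary preferences, unless the explanations are few enough to be listed. Suitable neural networks do go beyond listing, and under nuSH our construction goes essentially as far as any model can. Measured by the number of explanations among which a user can efficiently choose, neural networks can thus outperform the two model classes usually regarded as more interpretable.
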